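# Which Weighted Averages Are Safe in Simulation-Based Optimization of Markov Reward Processes?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The on-line gradient algorithm of Marbach and Tsitsiklis replaces the unknown average reward by an exponentially weighted average of past rewards, and it converges however far this average lags. We determine which other weighted averages have this property. The algorithm converges for every Markov reward process if and only if the renewal density of the weights is convex. Thus, mixtures of exponentials and power-law weights are safe, whereas every finite window, every delay, and double exponential smoothing fail on a suitable process with three states.

## 1 Introduction

Likelihood ratio methods for maximizing the average reward of a Markov chain subtract from each observed reward an estimate of its mean. In the method of Marbach and Tsitsiklis [MT01], an error in this estimate biases the update. Some error is unavoidable, because the estimate is formed from rewards earned under earlier values of the parameter. This lag has been handled in three ways.

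(a) *Two time scales.* The estimate is updated much faster than the parameter, so that the lag vanishes in the limit [Bor97, KT03].

(b) *A sufficiently large gain.* The two stepsizes are proportional, and their ratio must exceed a threshold that depends on the problem. Recent analyses of actor-critic methods [CZ23, PB25] and of nested stochastic optimization [CSY21] are of this kind.

(c) *No condition on the gain.* The algorithm of [MT01] converges for every positive ratio.

Property (c) is valuable because a user without a model cannot compute the threshold in (b). In [MT01], the estimate is described as a weighted average of past rewards. The weights are exponential, when time is measured by the sum of the stepsizes, and the same is true of the running averages in the other works above. But there are other natural choices. One may discard old observations as a warm-up period, use a sliding window, smooth twice, or combine a fast average with a slow one. Rewards may also be reported late. We therefore ask: *for which weights does property (c) hold?*

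To our knowledge, this question has not been considered. Work on forgetting factors [BB01, MT03] changes the weights in the eligibility trace, not those in the estimate. The choice of a baseline is known to affect convergence through the noise in an unbiased gradient estimate [CTML21], but the effect studied here is already present in the mean dynamics.

We regard the weights as a probability density $\kappa$, and let $u=\kappa+\kappa*\kappa+\cdots$ be its renewal density. Our results are the following.

1. If $u$ is convex, the algorithm converges with probability 1, for every process and however long the lag. The proof uses a single Lyapunov function, whose existence was left open in [MT01, Section 3.3] even for exponential weights. It also yields a finite-time bound.

2. If $u$ is not convex, there is a process with three states and one parameter on which the algorithm fails with positive probability, for every admissible stepsize sequence.

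3. All log-convex weights pass this test, and no finite window does. For example, with stepsizes of order $1/k$, it is safe to average all past rewards and unsafe to average the most recent half.

Section 2 sets up the framework. Section 3 states the two main results and explains them informally. Section 4 applies them to common averages, and Section 5 shows that any weights can be used if the lag is short enough. We conclude in Section 6. The longer proofs are in the appendices.

## 2 Markov Reward Processes and Averaging Kernels

As in [MT01], a Markov chain on a finite set $S$ has transition probabilities $p_{ij}(\theta)$ and one-stage rewards $g_i(\theta)$, where $\theta\in\Re^K$. We write $P(\theta)$ for the transition matrix and $g(\theta)$ for the reward vector.

**Assumption 1** *The functions $p_{ij}$ and $g_i$ are twice differentiable, and are bounded together with their first two derivatives. Moreover, $\nabla p_{ij}=p_{ij}L_{ij}$ for some bounded functions $L_{ij}(\theta)$.*

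**Assumption 2** *There are a state $i^*$, an integer $N_0$, and $\epsilon_0>0$ with the following property. From any state, and under any rule that selects $\theta$ at each step as a function of the past, $i^*$ is visited within the next $N_0$ transitions with probability at least $\epsilon_0$.*

This is a closed-loop form of Assumption 5 in [MT01], allowing the parameter to react to the states visited, as it does in the algorithm. It holds, for instance, if each $p_{ij}$ is either identically zero or bounded away from zero, and $i^*$ is accessible from every state.

### 2.1 The Mean Update Direction

Let $\pi(\theta)$ be the steady-state distribution, $\lambda(\theta)=\pi^Tg$ the average reward, and $\tau(\theta)=1/\pi_{i^*}(\theta)$ the mean recurrence time of $i^*$.

For a function $\phi$ on $S$ and $i\ne i^*$, let $(N\phi)_i$ be the expected sum of $\phi$ along a path that starts at $i$ and stops just before reaching $i^*$. Let $(N\phi)_{i^*}=0$. The nonzero block of $N=N(\theta)$ is the inverse of the corresponding block of $I-P$, and is bounded uniformly in $\theta$ by Assumption 2. The regenerative formula reads $\tau\,\pi^T\phi=\phi_{i^*}+(PN\phi)_{i^*}$. It follows that $N$, $\tau$, $\pi$, and $\lambda$ are bounded together with their first two derivatives, and that

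$$(I-P)N\phi=\phi-\tau\,(\pi^T\phi)\,\mathbf 1_{i^*}, \tag{1}$$

where $\mathbf 1_{i^*}$ is the indicator of $i^*$. For a scalar $y$, define

$$q(\theta,y)=N(g-y\mathbf 1),\qquad F_i(\theta,y)=\nabla g_i+\sum_j\nabla p_{ij}\,q_j,\qquad h(\theta,y)=\sum_i\pi_iF_i .$$

The vector $h$ will be the mean update direction when the average reward is estimated by $y$. The next lemma is a form of [MT01, Proposition 2].

**Lemma 1** *With $b(\theta)=\nabla\log\tau(\theta)$, we have*

$$h(\theta,y)=\nabla\lambda(\theta)+(\lambda(\theta)-y)\,b(\theta). \tag{2}$$

**Proof:** Differentiating $\pi^TP=\pi^T$ gives $\pi^T\nabla P=(\nabla\pi^T)(I-P)$. By Eq. (1) and $(\nabla\pi^T)\mathbf 1=0$,

$$\pi^T(\nabla P)q=(\nabla\pi^T)g-\tau(\lambda-y)\nabla\pi_{i^*}.$$

Add $\pi^T\nabla g$ and use $\pi_{i^*}=1/\tau$. □

### 2.2 Kernels and Their Renewal Densities

A *kernel* is a probability density $\kappa$ on $(0,\infty)$ that has bounded variation and a finite mean $m$. Its tail and its renewal density are

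$$\bar\kappa(t)=\int_t^\infty\kappa(s)\,ds,\qquad u(t)=\sum_{n\ge1}\kappa^{*n}(t),\qquad t>0 .$$

All three functions are set to zero for $t<0$, and $\mathrm{TV}(\kappa)$ is the total variation of $\kappa$ on the real line. Densities that agree almost everywhere are identified. Convexity of $u$ always refers to $(0,\infty)$.

**Lemma 2** *There is a bounded $\rho\in L^1(0,\infty)$ such that*

$$u(t)=1+\rho(t)+\int_0^t\rho(s)\,ds,\qquad t>0. \tag{3}$$

*In particular, $u$ is bounded. If $u$ is convex, then it is nonincreasing, it tends to $1/m$, and, with $u(0)=u(0+)$,*

$$\kappa=u(0)\,\bar\kappa+u'*\bar\kappa . \tag{4}$$

**Proof:** Hats denote Laplace transforms. The Paley–Wiener theorem [GLS90, Theorem 2.4.1] states that if $\phi\in L^1(0,\infty)$ and $1+\hat\phi(p)\neq0$ for $\mathrm{Re}\,p\ge0$, then some $\rho\in L^1(0,\infty)$ satisfies $\rho+\phi+\phi*\rho=0$.

Take $\phi=\bar\kappa-\kappa$. Then $1+\hat\phi(0)=m$. For $p\ne0$ we have $1+\hat\phi(p)=(1+1/p)(1-\hat\kappa(p))$, which is nonzero because $|\hat\kappa(p)|<1$. The resulting $\rho$ is bounded because $\phi$ is. For $p>0$,

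$$1+\hat u=\frac1{1-\hat\kappa}=\Big(1+\frac1p\Big)(1+\hat\rho),$$

which is Eq. (3).

A bounded convex function on $(0,\infty)$ is nonincreasing. By Eq. (3), its limit must be $1+\hat\rho(0)=1/m$. Finally, the right-hand side of Eq. (4) has transform $p\hat u\cdot(1-\hat\kappa)/p=\hat\kappa$. □

## 3 The Method with a General Weighted Average

### 3.1 The Algorithm

**Assumption 3** *The stepsizes are deterministic, with $1\ge\gamma_0\ge\gamma_1\ge\cdots>0$, $\sum_k\gamma_k=\infty$, and $\Gamma=\sum_k\gamma_k^2<\infty$.*

We start from $i_0=i^*$, $z_0=0$, and arbitrary $\theta_0$ and $\tilde\lambda_0$. At step $k$, we observe the reward $r_k=g_{i_k}(\theta_k)$ and set

$$\theta_{k+1}=\theta_k+\gamma_kH_k,\qquad H_k=\nabla g_{i_k}(\theta_k)+(r_k-\tilde\lambda_k)z_k .$$

The state $i_{k+1}$ is drawn with probabilities $p_{i_kj}(\theta_{k+1})$. We let $z_{k+1}=0$ if $i_{k+1}=i^*$, and $z_{k+1}=z_k+L_{i_ki_{k+1}}(\theta_k)$ otherwise. Up to this point, the algorithm is that of [MT01, Section 4].

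To define $\tilde\lambda_k$, introduce the clock $s_k=\sum_{j<k}\gamma_j$. Let $r(t)=r_k$ for $s_k\le t<s_{k+1}$, and $r(t)=\tilde\lambda_0$ for $t<0$. Given a kernel $\kappa$, we use

$$\tilde\lambda_k=y(s_k),\qquad y(t)=(\kappa*r)(t)=\int_0^\infty\kappa(s)\,r(t-s)\,ds . \tag{5}$$

For $\kappa(s)=\eta e^{-\eta s}$, this is the recursion

$$\tilde\lambda_{k+1}=\tilde\lambda_k+(1-e^{-\eta\gamma_k})(r_k-\tilde\lambda_k),$$

which agrees with that of [MT01] to first order in $\gamma_k$. Throughout, $\delta_k=\lambda(\theta_k)-\tilde\lambda_k$ is the estimation error.

### 3.2 A Necessary and Sufficient Condition for Convergence

We call a kernel *safe* if $\nabla\lambda(\theta_k)\to0$ with probability 1 whenever Assumptions 1–3 hold. The next two propositions, proved in Appendices A and B, show that **a kernel is safe if and only if its renewal density is convex.**

**Proposition 1** *Suppose that $u$ is convex and that Assumptions 1–3 hold. With probability 1, $\lambda(\theta_k)$ and $\tilde\lambda_k$ converge to a common limit and $\nabla\lambda(\theta_k)\to0$. Furthermore,*

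$$E\Big[\sum_k\gamma_k\big(\|\nabla\lambda(\theta_k)\|^2+\delta_k^2\big)\Big]\le C(1+\Gamma), \tag{6}$$

*where $C$ depends only on the process, on $\kappa$, and on $\tilde\lambda_0$.*

For example, take $\gamma_k=n^{-1/2}$ for $k<n$ and $\gamma_k=1/k$ thereafter. The average of $E\|\nabla\lambda(\theta_k)\|^2$ over the first $n$ steps is then $O(n^{-1/2})$, as for an unbiased stochastic gradient method. The constant given by our proof can be exponential in $m$.

**Proposition 2** *Suppose that $u$ is not convex. There is a process satisfying Assumptions 1 and 2, with three states, a scalar parameter, and rewards independent of $\theta$, that has the following property. For $\theta_0=\tilde\lambda_0=0$ and any stepsizes satisfying Assumption 3, the event*

$$\big\{\lambda(\theta_k)\text{ does not converge, and }\limsup_k|\nabla\lambda(\theta_k)|>0\big\}$$

*has positive probability. This probability is also at least $1-C\sqrt\Gamma$, where $C$ does not depend on the stepsizes.*

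In this example $\theta_k$ is unbounded, a possibility that [MT01] and Proposition 1 both allow. The transition probabilities stay bounded away from zero and oscillate forever.

Changing the gain replaces $\kappa(s)$ by $\eta\kappa(\eta s)$ and $u(s)$ by $\eta u(\eta s)$. Safety therefore depends only on the shape of the weights.

### 3.3 A Heuristic Argument

This subsection is informal and is not used in the proofs. Ignore the noise, and let $x(t)=\lambda(\theta_t)$ and $\delta=x-\kappa*x$. By Eq. (2),

$$\dot x=\|\nabla\lambda\|^2+\delta\;b\cdot\nabla\lambda .$$

When $\delta\ne0$, a large $b$ can move $x$ in either direction. The only constraint common to all processes is that *$x$ cannot be decreasing at a time when it equals its own average.*

For a uniform window of length 1, this constraint permits a cycle. Suppose that $x$ has been zero for a long time.

1. Let $x$ rise quickly to $1$ and remain there for time $1/4$. The average is now $1/4$.
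2. Let $x$ fall quickly to $1/2$, which is allowed because $\delta>0$.
3. Keep $x$ at $1/2$ for time $3/4$. As the old zeros leave the window, the average climbs to $5/8$.
4. Now $\delta<0$, so $x$ may fall to zero. One time unit later, we are back at the start.

An exponential average cannot overtake a constant signal, so it rules out step 3.

For a general kernel, let $D=\bar\kappa*x$, so that $\dot D=\delta$. Formally, Eq. (4) gives

$$\dot x(t)=\ddot D(t)+u(0)\dot D(t)+\int_0^\infty\big(D(t-s)-D(t)\big)\,u''(s)\,ds .$$

On a periodic orbit, consider a time at which $D$ is largest, so that $\delta=0$. If $u''\ge0$, the right-hand side is nonpositive, and the constraint forces the orbit to a halt. If $u''$ is negative somewhere, a dip in $D$ at that lag makes the right-hand side positive. Convexity of $u$ is thus a positive maximum principle, of the kind that characterizes generators of Markov processes [Cou65].

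The rigorous proof replaces the maximum of $D$ by $e^{aD}$, for a large constant $a$. For the exponential kernel, the resulting Lyapunov function is

$$e^{a\tilde\lambda/\eta}\big(\lambda(\theta)-\tilde\lambda+\eta/a\big).$$

Its derivative along the mean dynamics is $e^{a\tilde\lambda/\eta}(\dot x+a\delta^2)\ge0$.

## 4 Some Common Averages

**Proposition 3**

*(a) Every log-convex kernel is safe.*

*(b) A safe kernel is continuous on $(0,\infty)$, and for all $t>0$ it satisfies*

$$\kappa(0+)\ge\frac1m,\qquad \bar\kappa(t)\ge e^{-\kappa(0+)t},\qquad \int_t^\infty\bar\kappa(s)\,ds\ge m\,e^{-t/m}. \tag{7}$$

**Proof:** (a) A log-convex density has a log-convex renewal density [dBE53, HF91]; see [Yu11, Theorem 1] for this statement. A log-convex function is convex, so Proposition 1 applies.

(b) By Proposition 2, $u$ is convex. We have $\kappa=u-\kappa*u$, where $\kappa*u$ is continuous and vanishes at zero. Hence $\kappa$ is continuous and $\kappa(0+)=u(0)\ge1/m$.

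Since $u'\le0$, Eq. (4) gives $-\bar\kappa'\le u(0)\bar\kappa$, which implies the second inequality.

Finally, let $Q(t)=\int_t^\infty\bar\kappa$. The identity $1-\bar\kappa=u*\bar\kappa$ and the bound $u\ge1/m$ give $-Q'=\bar\kappa\le Q/m$. Since $Q(0)=m$, the third inequality follows. □

*Combining averages.* A convex combination of finitely many exponential averages with different gains is safe. So are the power-law weights $\kappa(s)=\beta(1+s)^{-\beta-1}$ with $\beta>1$.

*Delays and repeated smoothing.* Any positive delay makes $\kappa(0+)=0$, and so does passing one exponential average through another. Both are unsafe.

*Windows.* Every kernel with bounded support is unsafe. To illustrate, let $\gamma_k=\log\frac{k+2}{k+1}$. The kernel $e^{-s}$ makes $\tilde\lambda_k$ the mean of the list $\tilde\lambda_0,r_0,\ldots,r_{k-1}$, and it is safe. The kernel equal to $2e^{-s}$ on $(0,\log2)$ makes $\tilde\lambda_k$ the mean of the later half of that list, with a middle entry given half weight. It is unsafe.

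*The exponential kernel is extremal.* It attains equality throughout Eq. (7). The last inequality there says that it is the smallest, in the convex order, among safe kernels with a given mean. In this sense, no safe average forgets faster than the one in [MT01].

## 5 Kernels with a Short Lag

An unsafe kernel can still be used by someone who knows enough about the process. Let $B=\sup_\theta\|b(\theta)\|$ and $\Omega=\sup_\theta\lambda(\theta)-\inf_\theta\lambda(\theta)$. The following result, proved in Appendix C, is a guarantee of type (b) in the Introduction.

**Proposition 4** *Let Assumptions 1–3 hold, and let $\kappa$ be any kernel with $m\,\Omega B^2<1$. Then the conclusions of Proposition 1 hold.*

The safe kernels are exactly those for which no restriction of this kind is needed.

## 6 Conclusions

The algorithm of [MT01] owes its tolerance of lag to the shape of its averaging weights, and convexity of the renewal density is precisely the property required. We have treated the version that updates at every step, with nonnegative, time-invariant weights of finite mean. Signed weights, as used in trend correction, and weights with infinite mean remain to be classified. We also do not know the largest value of $\Omega B^2$ that a given unsafe kernel tolerates.

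## A Proof of Proposition 1

Sections A.1 and A.3 apply to every kernel. Constants written as $C$, or implied by $O(\cdot)$, are deterministic and independent of the stepsizes.

### A.1 Preliminaries

Let $\mathcal F_k$ be generated by $i_0,\ldots,i_k$, and note that $\theta_{k+1}$ and $\tilde\lambda_{k+1}$ are $\mathcal F_k$-measurable. Write $\lambda_k=\lambda(\theta_k)$ and $Z_k=1+\|z_k\|$.

The signal $r$ is bounded, so $y$ is bounded and Lipschitz with constant $\mathrm{TV}(\kappa)\sup|r|$. Also, $\|z_k\|$ is at most a constant times the time since the last visit to $i^*$. By Assumption 2, this time has a geometric tail, uniformly in $k$. Therefore,

$$\|\theta_{k+1}-\theta_k\|+|\tilde\lambda_{k+1}-\tilde\lambda_k|\le C\gamma_kZ_k,\qquad Z_{k+1}\le CZ_k,\qquad E[Z_k^2]\le C. \tag{8}$$

In particular, $E\sum_k\gamma_k^2Z_k^2\le C\Gamma$. Hence $\gamma_kZ_k\to0$ with probability 1, and $E\sup_k\gamma_kZ_k\le C\sqrt\Gamma$.

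Define the noise

$$\xi_k=(\xi^\theta_k,\xi^r_k)=\big(H_k-h(\theta_k,\tilde\lambda_k),\ r_k-\lambda_k\big).$$

We control it by the Poisson equation method of [BMP90].

**Lemma 3**

*(a) We have $\xi_k=\Psi_k-\Psi_{k+1}+M_{k+1}+R_k$, where $M_{k+1}$ is a martingale difference and*

$$\|\Psi_k\|+\|M_{k+1}\|\le CZ_k,\qquad\|R_k\|\le C\gamma_kZ_k^2 .$$

*(b) Let $c_k$ be $\mathcal F_k$-measurable vectors with $\|c_k\|\le C$ and $\|c_{k+1}-c_k\|\le C\gamma_kZ_k$. Then $\sum_k\gamma_kc_k\cdot\xi_k$ converges with probability 1, and*

$$E\sup_n\Big|\sum_{k<n}\gamma_kc_k\cdot\xi_k\Big|\le C(\sqrt\Gamma+\Gamma).$$

**Proof:** (a) With $N$ acting on each coordinate, let

$$\Psi(i,z;\theta,y)=\Big(q_i(\theta,y)\,z+\big(N(F-h\mathbf 1)\big)_i,\ \ q_i(\theta,\lambda(\theta))\Big),$$

and $\Psi_k=\Psi(i_k,z_k;\theta_k,\tilde\lambda_k)$. Use Eq. (1), the identity $p_{ij}L_{ij}=\nabla p_{ij}$, and the fact that $z_k=0$ when $i_k=i^*$. These give

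$$\xi_k=\Psi_k-\sum_jp_{i_kj}(\theta_k)\,\Psi\big(j,z_k+L_{i_kj}(\theta_k);\theta_k,\tilde\lambda_k\big).$$

Since $\Psi(i^*,z;\theta,y)$ does not depend on $z$, we also have

$$E[\Psi_{k+1}\mid\mathcal F_k]=\sum_jp_{i_kj}(\theta_{k+1})\,\Psi\big(j,z_k+L_{i_kj}(\theta_k);\theta_{k+1},\tilde\lambda_{k+1}\big).$$

For bounded $y$, both $\|\Psi\|$ and its Lipschitz constant in $(\theta,y)$ are at most $C(1+\|z\|)$. By Eq. (8), the two sums differ by $O(\gamma_kZ_k^2)$. Take $M_{k+1}=\Psi_{k+1}-E[\Psi_{k+1}\mid\mathcal F_k]$.

(b) The martingale part has second moments at most $C\Gamma$. It therefore converges, and Doob's inequality bounds its supremum. The terms involving $R_k$ have expected absolute sum at most $C\Gamma$. Summation by parts turns the remaining part into

$$\gamma_0c_0\cdot\Psi_0-\gamma_nc_n\cdot\Psi_n+\sum_{k<n}(\gamma_{k+1}c_{k+1}-\gamma_kc_k)\cdot\Psi_{k+1}.$$

The boundary terms are $O(\gamma_0)$ and $O(\gamma_nZ_n)$. The $k$th summand is at most $C(\gamma_k-\gamma_{k+1})Z_k+C\gamma_k^2Z_k^2$ in magnitude. These bounds have expected sum at most $C(\gamma_0+\Gamma)$, and $\gamma_0\le\sqrt\Gamma$. □

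We will repeatedly use the Taylor expansion

$$\lambda_{k+1}-\lambda_k=\gamma_kG_k+\gamma_k\nabla\lambda(\theta_k)\cdot\xi_k^\theta+O(\gamma_k^2Z_k^2), \tag{9}$$

where $G_k=\|\nabla\lambda(\theta_k)\|^2+\delta_k\,b(\theta_k)\cdot\nabla\lambda(\theta_k)$. With $B=\sup_\theta\|b(\theta)\|$, we have

$$G_k\ge\tfrac12\|\nabla\lambda(\theta_k)\|^2-\tfrac12B^2\delta_k^2,\qquad G_k\ge-\tfrac14B^2\delta_k^2 . \tag{10}$$

### A.2 The Lyapunov Function

Assume that $u$ is convex. Then $u'$ is integrable, and $-u'(s)=\nu((s,\infty))$ for almost all $s$, where $\nu=u''$ is a nonnegative measure. For a bounded function $\phi$ on the real line, let

$$\mathcal M\phi=u(0)\phi+u'*\phi.$$

Let $D=\bar\kappa*r$. This function is bounded and Lipschitz, with $D'=r-y$ almost everywhere. By Eq. (4), $y=\mathcal MD$. Define

$$a=\frac{1+B^2}2,\qquad f=e^{aD},\qquad W=\frac1a\,\mathcal Mf-fy .$$

The functions $f$, $1/f$, and $W$ are bounded and Lipschitz, with deterministic constants.

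The next lemma holds on every sample path. It is a convexity inequality of the type used for Volterra equations [GLS90] and for the Zames–Falb stability multipliers [ZF68].

**Lemma 4** *For almost all $t$, we have $W'(t)\ge-f'(t)\,y(t)$.*

**Proof:** We have $W'+f'y=a^{-1}\mathcal Mf'-f\,\mathcal MD'$. Since $f'=afD'$, the terms containing $u(0)$ cancel. Fix $t$ and let

$$\phi(s)=\frac{f(t-s)-f(t)}a-f(t)\big(D(t-s)-D(t)\big).$$

This function is Lipschitz and vanishes at $s=0$. It is nonnegative because the exponential is convex. By Fubini's theorem,

$$W'(t)+f'(t)y(t)=\int_0^\infty(-u'(s))\,\phi'(s)\,ds=\int_{(0,\infty)}\phi\,d\nu\ge0 .\qquad\square$$

Let $f_k=f(s_k)$ and $V_k=f_k\lambda_k+W(s_k)$. By Lemma 4 and the Lipschitz continuity of $f$ and $y$,

$$W(s_{k+1})-W(s_k)\ge-\tilde\lambda_k(f_{k+1}-f_k)-C\gamma_k^2 .$$

Hence

$$V_{k+1}-V_k\ge f_k(\lambda_{k+1}-\lambda_k)+\delta_k(f_{k+1}-f_k)-C\gamma_k^2Z_k .$$

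From $D'=r-y$, we obtain $f_{k+1}-f_k=a\gamma_kf_k(\delta_k+\xi_k^r)+O(\gamma_k^2)$. Substituting this and Eq. (9), and using Eq. (10), we get

$$V_{k+1}-V_k\ge\tfrac12\gamma_kf_k\big(\|\nabla\lambda(\theta_k)\|^2+\delta_k^2\big)+\gamma_kc_k\cdot\xi_k-C\gamma_k^2Z_k^2,$$

where $c_k=f_k\,(\nabla\lambda(\theta_k),\,a\delta_k)$. By Eq. (8), Lemma 3(b) applies to these vectors. Since $V_k$ and $1/f_k$ are bounded, summing over $k$ and taking expectations proves Eq. (6).

### A.3 Convergence of $\lambda(\theta_k)$, $\tilde\lambda_k$, and $\nabla\lambda(\theta_k)$

**Lemma 5** *For any kernel, Eq. (6) implies the remaining conclusions of Proposition 1.*

**Proof:** All statements below hold with probability 1. By Eq. (6), the series $\sum_k\gamma_k|G_k|$ and $\sum_k\gamma_k\|h(\theta_k,\tilde\lambda_k)\|^2$ are finite. Eq. (9) and Lemma 3(b) then show that $\lambda_k$ converges.

Let $k'$ be the first index with $s_{k'}\ge s_k+1$, so that $s_{k'}-s_k\le2$. The Cauchy–Schwarz inequality and the convergence of $\sum_j\gamma_j\xi_j^\theta$ give

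$$\max_{k\le j\le k'}\|\theta_j-\theta_k\|\to0 .$$

We also have

$$\min_{k\le j<k'}\|\nabla\lambda(\theta_j)\|^2\le\sum_{j\ge k}\gamma_j\|\nabla\lambda(\theta_j)\|^2\to0 .$$

Since $\nabla\lambda$ is Lipschitz, $\nabla\lambda(\theta_k)\to0$.

Finally, suppose that $|\delta_k|\ge2\epsilon>0$ for infinitely many $k$. Since $\lambda_j$ converges and $y$ is Lipschitz, each such large $k$ starts a clock interval of fixed length on which $|\delta_j|\ge\epsilon$. This contradicts $\sum_j\gamma_j\delta_j^2<\infty$. □

## B Proof of Proposition 2

We first construct an oscillating signal that respects the constraint of Section 3.3. We then build a process on which the algorithm follows that signal in spite of the noise. A function is called *regular* if it is infinitely differentiable and it and each of its derivatives are bounded.

### B.1 An Oscillating Signal

**Lemma 6** *Suppose that $u$ is not convex. There are $c>0$ and regular functions $x,\ell$ on $[0,\infty)$ such that $|x|\le1/8$, $\ell\ge\log2$, $x(t)$ has no limit as $t\to\infty$, and*

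$$x'(t)+\big(x-\kappa*x\big)(t)\;\ell'(t)\ge2c,\qquad t\ge0 . \tag{11}$$

*In the convolution, $x$ is extended by zero to $t<0$.*

**Proof:** For a bounded function $e$ that vanishes on a left half-line, let $\mathcal Se=e+u*e$ and $\bar e(t)=e(t)+\int_{-\infty}^te$. The renewal equation $u=\kappa+\kappa*u$ and Eq. (3) give

$$\mathcal Se-\kappa*\mathcal Se=e,\qquad\mathcal Se=\bar e+\rho*\bar e . \tag{12}$$

Thus $\mathcal Se$ is the signal whose estimation error is $e$.

*Step 1: one pulse.* Let $\chi(t)=\exp(-1/(1-t^2))$ for $|t|<1$, and $\chi(t)=0$ otherwise. Note that $\chi''(0)<0$. For every sufficiently small $w>0$, there is a $t_*>w$ with

$$\int u(s)\,\chi''\big((t_*-s)/w\big)\,ds<0 .$$

Indeed, otherwise the mollifications of $u$ would be convex on $(w,\infty)$ along a sequence $w\to0$, and $u$ would be convex.

Fix such $w$ and $t_*$, with $w\|u\|_\infty\|\chi''\|_\infty<|\chi''(0)|$. Let $e_0(t)=-w\chi'(t/w)$ and $x_0=\mathcal Se_0$. The pulse $e_0$ has integral zero, is nonpositive on $[-w,0]$, is nonnegative on $[0,w]$, and vanishes elsewhere. We have

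$$x_0'(t)=-\chi''(t/w)-\int u(s)\,\chi''\big((t-s)/w\big)\,ds .$$

By our choices, $x_0'(0)>0$ and $x_0'(t_*)>0$. Since $\bar e_0$ is supported on $[-w,w]$, Eq. (12) also gives

$$|x_0'(t)|\le C\int_{t-w}^{t+w}|\rho|,\qquad t>w .$$

*Step 2: a train of pulses.* Let $\Delta>t_*+2w$ and $t_n=2w+n\Delta$. Define

$$e(t)=\sum_{n\ge0}e_0(t-t_n),\qquad X(t)=(\mathcal Se)(t)=\sum_{n\ge0}x_0(t-t_n).$$

By Eq. (12), $X$ is regular, and it vanishes for $t\le w$. At the points $t_n$ and $t_n+t_*$, pulses later than the $n$th contribute nothing to $X'$. Earlier pulses contribute at most $C\int_{\Delta-w}^\infty|\rho|$ in magnitude. We can therefore fix $\Delta$ so large that $X'$ is bounded below by a positive constant at all these points, for $n\ge0$.

Let $\zeta$ be a smooth $\Delta$-periodic function with mean zero, positive on $(t_0,t_0+t_*)$ and negative on $(t_0+t_*,t_1)$. Then $e\zeta\ge0$, and the zeros of $\zeta$ in $[0,\infty)$ are exactly the points just considered.

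Since $X''$ is bounded, $X'$ is uniformly positive within a fixed distance of these zeros. On the rest of $[0,\infty)$, $\zeta^2$ is bounded away from zero and $X'$ is bounded. Hence there are $A,c>0$ with

$$X'+\tfrac12A\zeta^2\ge4c\qquad\text{on }[0,\infty).$$

*Step 3: a perturbation.* Choose $\omega>0$ with $A\omega^2/2\le c$. Because $\zeta$ has mean zero, Eq. (12) shows that $\mathcal S(\zeta1_{[0,\infty)})$ is bounded and uniformly continuous on $[0,\infty)$. Approximate it there, within $\omega/2$, by a regular function $Y$, and let $Y=0$ for $t<0$. Then

$$|Y-\kappa*Y-\zeta|\le\omega\qquad\text{on }[0,\infty).$$

For $\epsilon_1>0$ with $\epsilon_1\|Y'\|_\infty\le c$, let

$$x=X+\epsilon_1Y,\qquad\ell(t)=\frac A{\epsilon_1}\int_0^t\zeta .$$

Both functions are regular on $[0,\infty)$. Using $e\zeta\ge0$, we find

$$x'+(x-\kappa*x)\ell'\ge X'-c+A(\zeta^2-\omega|\zeta|)\ge X'-c+\tfrac12A(\zeta^2-\omega^2)\ge2c .$$

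For small $\epsilon_1$, the function $x-\kappa*x=e+O(\epsilon_1)$ does not tend to zero, so $x$ has no limit. Finally, multiply $x$ and $c$ by the same small positive constant, and add a constant to $\ell$. □

### B.2 The Process

Fix $x$, $\ell$, and $c$ as in Lemma 6. The speed of the algorithm depends on the estimation error, so small errors in timing could feed back and grow. We prevent this by making $\tau$ constant on almost the entire line, where the speed is then independent of the estimate.

Let $0<\epsilon\le\min\{1/4,\,1/(8c)\}$, to be chosen small. For integer $j$, let $I_j$ be the closed interval with center $j\epsilon$ and length $\epsilon-\epsilon^2$. Let $\psi$ be a smooth nondecreasing function with

$$\psi=j\epsilon\ \text{ on }I_j,\qquad\psi(\sigma+\epsilon)=\psi(\sigma)+\epsilon .$$

Then $|\psi(\sigma)-\sigma|\le\epsilon$. The function $\psi^+=\max\{\psi,0\}$ is also smooth, and it equals $\psi$ for $\sigma\ge-\epsilon/4$. Define

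$$\Lambda(\sigma)=x(\psi^+(\sigma))+c\,(\sigma-\psi(\sigma)),$$

so that $|\Lambda|\le1/4$.

The process has states $S=\{-1,0,1\}$, rewards $g_i=i$, and $i^*=0$. With $\sigma=\theta/\sqrt c$, its transition probabilities are

$$p_{i0}(\theta)=e^{-\ell(\psi^+(\sigma))},\qquad p_{i,\pm1}(\theta)=\tfrac12\big(1-p_{i0}(\theta)\pm\Lambda(\sigma)\big).$$

They are regular and bounded away from zero, so Assumptions 1 and 2 hold. They do not depend on $i$, so $\lambda(\theta)=\Lambda(\sigma)$ and $\log\tau(\theta)=\ell(\psi^+(\sigma))$.

Let $\sigma_k=\theta_k/\sqrt c$ and $v_k=h(\theta_k,\tilde\lambda_k)/\sqrt c$. For $\sigma_k\ge-\epsilon/4$, Eq. (2) gives

$$v_k=1+\frac{\psi'(\sigma_k)}c\Big[x'(\psi(\sigma_k))+\delta_k\,\ell'(\psi(\sigma_k))-c\Big].$$

Fix $\mu>0$, independent of $\epsilon$, with $2\mu\|\ell'\|_\infty\le c$. Call the index $k$ *good* if

$$\sigma_k\ge-\epsilon/4\qquad\text{and}\qquad|\tilde\lambda_k-(\kappa*x)(\sigma_k)|\le\mu .$$

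The function $\kappa*x$ is Lipschitz. So, if $\epsilon$ is small and $k$ is good, $\delta_k$ is within $2\mu$ of $(x-\kappa*x)(\psi(\sigma_k))$. By Eq. (11), the bracket above is then nonnegative. Thus, for good $k$,

$$v_k\ge1,\quad\text{with equality if }\sigma_k\in\textstyle\bigcup_jI_j . \tag{13}$$

### B.3 The Algorithm Follows the Signal

Let $\alpha=\epsilon^2/2$. Let $\mathcal E$ be the event that, for all $0\le k\le n$, each of the four quantities

$$\gamma_k,\qquad|\sigma_{k+1}-\sigma_k|,\qquad\Big|\sigma_n-\sigma_k-\sum_{j=k}^{n-1}\gamma_jv_j\Big|,\qquad\Big|\sum_{j<n}\gamma_j(r_j-\lambda_j)\Big|$$

is at most $\alpha$. For fixed $\epsilon$, Eq. (8), Lemma 3(b), and Markov's inequality give $\Pr(\mathcal E)\ge1-C\sqrt\Gamma$.

**Lemma 7** *If $\epsilon$ is small enough, independently of the stepsizes, then every index is good on $\mathcal E$.*

**Proof:** The index $0$ is good. Suppose that all indices below $n$ are good, and let $k\le n$. By Eq. (13),

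$$\sigma_n-\sigma_k\ge s_n-s_k-\alpha . \tag{14}$$

In particular, $\sigma_n\ge-\alpha\ge-\epsilon/4$.

For a bound in the other direction, consider an interval $I_j\subset(\sigma_k,\sigma_n)$. Let $k_2$ be the first index after $k$ at which the iterate is to the right of $I_j$. Let $k_1-1$ be the last index before $k_2$ at which it is to the left. For $k_1\le l<k_2$, we have $\sigma_l\in I_j$ and hence $v_l=1$. It follows that

$$s_{k_2}-s_{k_1}\ge(\epsilon-\epsilon^2)-2\alpha=\epsilon(1-2\epsilon).$$

There are at least $(\sigma_n-\sigma_k)/\epsilon-2$ such intervals, and their index ranges are disjoint. Therefore $s_n-s_k\ge(1-2\epsilon)(\sigma_n-\sigma_k-2\epsilon)$. Together with Eq. (14), this gives

$$\big|(\sigma_n-\sigma_k)-(s_n-s_k)\big|\le4\epsilon\,(1+s_n-s_k). \tag{15}$$

Let $\bar\lambda(t)=\lambda_k$ on $[s_k,s_{k+1})$, and $\bar\lambda(t)=0$ for $t<0$. On $\mathcal E$, the primitive of $r-\bar\lambda$ is bounded by $\alpha$. Integration by parts yields

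$$|\tilde\lambda_n-(\kappa*x)(\sigma_n)|\le\alpha\,\mathrm{TV}(\kappa)+\int_0^\infty\kappa(s)\,\big|\bar\lambda(s_n-s)-x(\sigma_n-s)\big|\,ds .$$

Fix $T_0$ with $\bar\kappa(T_0)\le\mu/2$, and let $\epsilon'=4\epsilon(T_0+3)$. The difference inside the integral is always at most 1. We distinguish four ranges of $s$.

(i) The range $s>T_0$ contributes at most $\mu/2$.

(ii) For $s>\max\{s_n,\sigma_n\}$, both functions vanish.

(iii) For $0<s\le\min\{T_0,s_n,\sigma_n\}$, choose $k<n$ with $s_n-s\in[s_k,s_{k+1})$. By Eq. (15), $|\psi(\sigma_k)-(\sigma_n-s)|\le\epsilon'$. The difference is then at most $\|x'\|_\infty\epsilon'+c\epsilon$.

(iv) The remaining values of $s$ are at most $T_0$ and lie between $s_n$ and $\sigma_n$. If there are any, then $s_n\le T_0+\alpha$ by Eq. (14), and $|\sigma_n-s_n|\le\epsilon'$ by Eq. (15). They contribute at most $\|\kappa\|_\infty\epsilon'$.

Altogether,

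$$|\tilde\lambda_n-(\kappa*x)(\sigma_n)|\le\frac\mu2+\alpha\,\mathrm{TV}(\kappa)+\big(\|x'\|_\infty+\|\kappa\|_\infty\big)\epsilon'+c\epsilon .$$

For small $\epsilon$, this is at most $\mu$, so $n$ is good. □

We now fix $\epsilon$ as in Lemma 7, and also so small that

$$2\epsilon\,(\|x'\|_\infty+c)<\limsup_{t\to\infty}x(t)-\liminf_{t\to\infty}x(t).$$

On $\mathcal E$, Eq. (14) shows that $\sigma_k\to\infty$. The steps have size at most $\alpha$, so every $I_j$ with $j\ge0$ is visited. At such a visit,

$$\nabla\lambda(\theta_k)=\sqrt c,\qquad|\lambda(\theta_k)-x(j\epsilon)|\le c\epsilon .$$

Hence the gradient does not tend to zero, and $\lambda(\theta_k)$ does not converge. This proves the bound $1-C\sqrt\Gamma$.

For arbitrary stepsizes, choose $k_0$ with $C(\sum_{k\ge k_0}\gamma_k^2)^{1/2}<1$. With positive probability, $i_0=\cdots=i_{k_0}=0$. On that event, the parameter, the trace, and the entire reward history are still zero at step $k_0$. The algorithm then starts afresh with stepsizes $\gamma_{k_0},\gamma_{k_0+1},\ldots$, and fails with positive probability. □

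## C Proof of Proposition 4

In this appendix, let $\bar\lambda(t)=\lambda_k$ on $[s_k,s_{k+1})$, and $\bar\lambda(t)=\lambda_0$ for $t<0$. The function $d=y-\kappa*\bar\lambda$ is bounded and Lipschitz.

**Lemma 8** *We have $E\sum_k\gamma_k\,d(s_k)^2\le C(1+\Gamma)$.*

**Proof:** For $t>0$,

$$d(t)=(\tilde\lambda_0-\lambda_0)\bar\kappa(t)+\sum_kw_k(t)\,\xi_k^r,\qquad w_k(t)=\int_{s_k}^{s_{k+1}}\kappa(t-s)\,ds ,$$

and the sum has finitely many nonzero terms. We have $\|w_k\|_1=\gamma_k$ and $\|w_k\|_2^2\le C\gamma_k^2$. Comparing $w_k$ and $w_{k+1}$ with multiples of $\kappa(\cdot-s_{k+1})$ gives

$$\|w_{k+1}-w_k\|_1\le\gamma_k-\gamma_{k+1}+C\gamma_k^2 .$$

Substitute the last coordinate of Lemma 3(a), and write $d=d_1+d_2$, where $d_1$ collects the martingale differences. Orthogonality gives $E\int_0^\infty d_1^2\le C\Gamma$. Summation by parts gives $E\int_0^\infty|d_2|\le C(1+\Gamma)$.

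Since $d$ is bounded, $d^2=dd_1+dd_2$ implies $d^2\le d_1^2+C|d_2|$. Since $d^2$ is Lipschitz, $\sum_k\gamma_kd(s_k)^2\le\int_0^\infty d^2+C\Gamma$. □

Define

$$J(v,t)=\int_0^\infty\bar\kappa(s)\big(v-\bar\lambda(t-s)\big)^2\,ds,\qquad U_k=2m\Omega\,\lambda_k-J(\lambda_k,s_k).$$

For $s_k<t<s_{k+1}$, Jensen's inequality gives

$$\partial_tJ(\lambda_k,t)=-\big(\kappa*(\lambda_k-\bar\lambda)^2\big)(t)\le-\big(\delta_k+d(s_k)\big)^2+C\gamma_k .$$

The function $\partial_vJ$ is Lipschitz in both arguments, and $\beta_k=2m\Omega-\partial_vJ(\lambda_k,s_k)$ lies in $[0,4m\Omega]$. By Eq. (9) and the second inequality in Eq. (10),

$$U_{k+1}-U_k\ge\gamma_k\Big[\big(\delta_k+d(s_k)\big)^2-m\Omega B^2\delta_k^2\Big]+\gamma_k\beta_k\nabla\lambda(\theta_k)\cdot\xi_k^\theta-C\gamma_k^2Z_k^2 .$$

With $\epsilon=(1-m\Omega B^2)/2>0$, the bracket is at least $\epsilon\delta_k^2-d(s_k)^2/\epsilon$. The sequence $U_k$ is bounded, so Lemmas 3(b) and 8 give

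$$E\sum_k\gamma_k\delta_k^2\le C(1+\Gamma).$$

Summing Eq. (9) and using the first inequality in Eq. (10) gives the same bound for $E\sum_k\gamma_k\|\nabla\lambda(\theta_k)\|^2$. This establishes Eq. (6), and Lemma 5 completes the proof. □
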